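# Polynomial-Time Unmixing of Dependent Sources under Unknown Sparse Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis recovers independent sources from an unknown linear mixture. In many applications, however, each source depends on a few others. When these dependencies form a connected graph, there are no independent components or subspaces to extract. We consider $n$ sources with an unknown dependency graph of maximum degree $\Delta$, with dependence of arbitrary form and strength along the edges. We recover the graph and the unmixing matrix, up to an unavoidable ambiguity, with polynomial time and sample complexity. Besides moment and conditioning bounds, we assume only a quantitative Darmois–Skitovich condition. It holds on every graph after a small random perturbation of the source distribution, and the exponent of the running time is then polynomial in $\Delta$. The main tool is an algorithm that lists the low-rank elements of any matrix space that is sparse in unknown bases. The method also unmixes Markov random fields with polynomial potentials, and it learns a class of linear causal models with bows, dense directed graphs and nonlinear confounding.

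## 1 Introduction

Separating a linear mixture into its sources is a basic task in unsupervised learning. For independent non-Gaussian sources it is well understood. Independent component analysis (ICA) is identifiable [8] and has polynomial-time algorithms [11, 12], even under unknown Gaussian noise [1].

Independence often fails locally. Consider $n$ machines arranged in a ring, where adjacent machines share a power supply and every microphone in the hall records all of them. Each machine is independent of all but two others. Yet the ring cannot be split into two independent groups, and every recording depends on every other.

We study the model
$$X=AS+\xi. \tag{1}$$
Here $A\in\mathbb R^{n\times n}$ is unknown and invertible, and $\xi$ is Gaussian noise with unknown covariance, independent of $S$. The sources have an unknown *dependency graph* $G$ of maximum degree at most $\Delta$. This means that $S_I$ and $S_J$ are independent whenever $I,J$ are disjoint and no edge joins them. The problem is to recover $A$ and $G$ from samples of $X$ in time polynomial in $n$.

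Models of this kind have been studied for over two decades. Independent subspace analysis [7, 22, 24] separates the connected components of $G$, but does not unmix within a component. Topographic ICA [14] allows dependence between neighbors on a grid. Tree-dependent component analysis [3] treats the analogous model with conditional independence on a forest. Both are fitted by nonconvex optimization without a global guarantee. Other work restricts the form of the dependence, requiring prescribed cross-moments to vanish [17, 19] or to be small [4].

The same problem arises in causal discovery, where $S$ collects the confounded errors of a linear structural equation model. The algorithm of [25] requires that no directly connected pair be confounded, and its polynomial bound requires bounded in-degree. Identifiability for a *known* acyclic graph is characterized in [23], with estimation by heuristics. To our knowledge, no polynomial-time algorithm was known for (1) with general dependence along the edges, even when $G$ is a ring.

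This paper makes three contributions. **1)** We solve (1) in polynomial time on every bounded-degree graph, under a separation condition that we prove holds generically (Theorems 1 and 3). **2)** We show how to list the low-rank elements of a matrix space that is sparse in unknown bases, with no genericity assumption (Theorem 4). **3)** We extend the result to Markov random field sources and to causal discovery (§6). All proofs are in Appendix A.

## 2 Motivation: Independent Directions and Graph Structure

We first describe what cannot be recovered. Let $N[u]$ be the closed neighborhood of $u$ in $G$, and let $N[U]=\bigcup_{u\in U}N[u]$.

**Definition 1 (Admissible matrix).** An invertible matrix $M$ is *admissible* if $M_{vu}\ne0$ implies $N[u]\subseteq N[v]$.

**Proposition 1 (Unavoidable ambiguity).** If $M$ is admissible, then $G$ is also a dependency graph of $MS$. Hence $X=(AM^{-1})(MS)+\xi$ is another instance of (1) with the same graph.

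The triangular case appears in [23, Lemma 3.3]. If no closed neighborhood contains that of another vertex, only diagonal matrices are admissible. The ambiguity is then that of ICA. This is the case for a ring with $n\ge5$, which we use in the following examples.

**Example 1 (ICA contrasts on the ring).** Suppose the sources are uncorrelated and standardized. The gradient of the third cumulant of $a^\top S$ at $a=e_u$ has $v$-th entry $3\operatorname{cum}(S_u,S_u,S_v)$.This entry need not vanish for a neighbor $v$. So the true source need not be a stationary point of the skewness on the unit sphere. The same happens for kurtosis.

**Example 2 (Counting independent directions).** A single source is independent of an $(n-3)$-dimensional space of linear combinations of $S$. For a combination of two or more sources, the graph guarantees at most $n-4$ dimensions. These dimensions are unchanged by mixing, so they can be used to recognize a source.

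Recognizing a source is not enough, because a net of the unit sphere has exponential size. We also need a short list of candidates.

**Example 3 (Slices of a cumulant).** For every $a$, the matrix $\big(\operatorname{cum}(a^\top S,S_u,S_v)\big)_{u,v}$ is supported on pairs at distance at most two. For $a=e_x$ it has rank at most five.

After mixing, we therefore see a linear space of matrices that is banded in an unknown basis. The sources correspond to some of its low-rank elements.

Finding low-rank elements of a matrix space is NP-hard in general [6]. So is finding a basis in which a polynomial is sparse [5]. Polynomial-time methods for generic spaces [15] do not apply here: our space is highly structured, and its low-rank elements may form continuous families. We will show that the hidden band structure alone makes the search tractable.

## 3 With the Dependence Codimension

This section makes Example 2 precise. We work with arbitrary symmetric tensors, so that the results also apply to the derivatives of a log-density in §6.

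### 3.1 Notations

Let $T=(T_3,\dots,T_r)$, where $T_j$ is a symmetric $j$-linear form on $\mathbb R^n$. We call $T$ *$G$-local* if $T_j(e_{u_1},\dots,e_{u_j})=0$ whenever $\{u_1,\dots,u_j\}$ induces a disconnected subgraph. Define
$$K_j(\omega_1,\dots,\omega_j)=T_j(A^\top\omega_1,\dots,A^\top\omega_j).$$
In model (1), the cumulants $T_j$ of $S$ are $G$-local. The $K_j$ are then the cumulants of $X$, since Gaussian noise does not affect orders $j\ge3$.

Write $T_{p+q}(a^p,b^q)$ for evaluation at $p$ copies of $a$ and $q$ copies of $b$. Throughout, $(p,q)$ ranges over $p,q\ge1$ with $3\le p+q\le r$. Define the *dependence* and the *overlap* of two vectors by
$$\operatorname{dep}_T(a,b)=\max_{p,q}|T_{p+q}(a^p,b^q)|,\qquad \operatorname{ov}(a,b)=\max_{v,\ u\in N[v]}|a_ub_v|.$$
Both are symmetric in $a,b$. By locality, zero overlap implies zero dependence.

We assume that $\|A\|\le1$, that $\|A^{-1}\|\le\kappa$, and that the entries of $T$ have magnitude at most $\kappa$. Put $d_u=|N[u]|$. The unit vector that extracts source $u$ is
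$$\omega_u=\alpha_uA^{-\top}e_u,\qquad \alpha_u\in[1/\kappa,1].$$

### 3.2 The Separation Condition and its Genericity

Some assumption is needed, since Gaussian sources cannot be unmixed. Ours says that overlapping combinations are detectably dependent.

**Assumption 1 (Separation).** There are $\gamma\in(0,1]$ and $\theta\ge1$ such that
$$\operatorname{dep}_T(a,b)\ge\gamma\operatorname{ov}(a,b)^\theta$$
for all $a,b\in[-1,1]^n$ with $|\operatorname{supp}b|\le\Delta+2$.

This is a quantitative, finite-order form of the Darmois–Skitovich condition used for identifiability in [23, Assumption 1]. We need it only when one of the two vectors is sparse.

**Example 4 (Dependent energies).** Let $S_u=\sigma_uz_u$, where $z$ is standard Gaussian and independent of $\sigma$. Suppose $\sigma$ has dependency graph $G$, and $\operatorname{cov}(\sigma_u^2,\sigma_v^2)\ge\gamma$ whenever $u\in N[v]$. Then
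$$T_4(a^2,b^2)=\sum_{u,v}\operatorname{cov}(\sigma_u^2,\sigma_v^2)\,a_u^2b_v^2+2\operatorname{var}\Big(\sum_u\sigma_u^2a_ub_u\Big)\ge\gamma\operatorname{ov}(a,b)^2.$$
So Assumption 1 holds with $r=4$ and $\theta=2$, uniformly in $n$.

The assumption does not rely on such special structure.

**Definition 2 (Smoothed tensors).** A random $G$-local $T$ is *$\rho$-smoothed*, for $\rho\in(0,1]$, if the following holds for all $v$, all $u\in N[v]$ and all $2\le q<r$. Given the other distinct entries of $T$, the entry $T_{q+1}(e_u,e_v^q)$ has a conditional density bounded by $1/\rho$.

Any source distribution can be smoothed while keeping its graph. Add an independent noise in $[-\sigma,\sigma]$ at each vertex, and an independent noise pair in $[-\sigma,\sigma]^2$ on each edge. The possible moment vectors of such noises have nonempty interior, so their possible cumulant vectors do too. Choose the noise laws independently, with cumulants uniform on boxes in these interiors. Cumulants add, so this gives $\rho=c_r\sigma^r$ for $\sigma\le1$.

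**Theorem 1 (Separation is generic).** Let $r=(\Delta+2)^2+3$, and let $T$ be $\rho$-smoothed. With probability at least $1-\delta$, Assumption 1 holds with
$$\theta=r(r-2)+1,\qquad \gamma\ge\Big(\frac{\rho\delta}{2n\kappa}\Big)^{\operatorname{poly}(\Delta)}.$$

### 3.3 Graphical Criterion of the Dependence Codimension

**Definition 3 (Dependence codimension).** Let $\operatorname{cd}(\omega)$ be the least codimension of a subspace $\Omega\subseteq\mathbb R^n$ such that $\operatorname{dep}_K(\omega,\nu)=0$ for all $\nu\in\Omega$.

This is a variant of the TIN function of Dai, Spirtes and Zhang [9]. For two sets of observed variables driven by independent noises, they identify the corresponding codimension with the size of a minimum vertex cut, and compute it from stacked cumulant slices. With dependent sources the criterion takes the following form.

**Theorem 2 (Graphical criterion).** Under Assumption 1, for every $\omega$,
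$$\min\{\operatorname{cd}(\omega),\,\Delta+2\}=\min\big\{|N[\operatorname{supp}A^\top\omega]|,\ \Delta+2\big\}.$$
In particular, $\operatorname{cd}(\omega_u)=d_u$.

## 4 Codimension-Based Method for Unmixing

### 4.1 Recovery of the Sources and their Graph

Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=\max\{2,n,\kappa,1/\gamma,1/\delta\}$. The algorithm is given $\Delta,r,\theta,\gamma$ and $\kappa$.

**Theorem 3 (Polynomial-time unmixing).** There are exponents $C_1,C_2$, depending only on $\Delta,r,\theta$, with the following property. Let $T$ be $G$-local and satisfy Assumption 1.

Given symmetric estimates with $\|\hat K_j-K_j\|_F\le(\varepsilon/\Lambda)^{C_1}$, a randomized algorithm runs in time $(\Lambda/\varepsilon)^{C_2}$ and returns a matrix $W$ and a graph $\hat G$ on its rows. With probability at least $1-\delta$, after a permutation of the rows,
$$\hat G=G\qquad\text{and}\qquad\|M^{-1}WA-I\|\le\varepsilon\quad\text{for some admissible }M.$$

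In model (1), if $\mathbb E|S_u|^{2r}\le1$ for all $u$ and $\|\mathbb E\xi\xi^\top\|\le\kappa$, then $(\Lambda/\varepsilon)^{C_2}$ samples suffice.

The remaining ambiguity is exactly that of Proposition 1. For smoothed sources, no separation assumption is needed.

**Corollary 1 (Smoothed complexity).** In model (1), assume the moment bounds above, and let the cumulants up to order $r=(\Delta+2)^2+3$ be $\rho$-smoothed. Then the conclusion of Theorem 3 holds, with probability at least $1-\delta$ over all the randomness, using time and samples
$$\Big(\frac{2n\kappa}{\rho\varepsilon\delta}\Big)^{\operatorname{poly}(\Delta)}.$$

### 4.2 Using the Codimension to Select a Basis

The method lists candidates, scores them by codimension, and selects a basis with the smallest scores. Selecting a sparsest basis from a list of candidates also appears in dictionary learning [21].

For numerical stability we use a result of Awerbuch and Kleinberg [2]. Given a finite set spanning $\mathbb R^n$, one can find in polynomial time $n$ of its elements that express every element with coefficients in $[-2,2]$. We call these $n$ elements a *spanner*.

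Set $\lambda=1/(12n^2\kappa)$. The tolerances $\eta_1\ll\eta_2\ll\eta_3\ll\eta_4$ are inverse polynomials, fixed in §A.6.

1. **List.** Compute a list $\mathcal L$ of unit vectors that contains, for every $u$, a vector $\hat\omega_u$ within $\eta_1$ of $\omega_u$ (§5).
2. **Span.** For each $\omega\in\mathcal L$, collect all $\nu\in\mathcal L$ with $\operatorname{dep}_{\hat K}(\omega,\nu)\le\eta_2$, and add $\eta_3e_1,\dots,\eta_3e_n$. Let the columns of $Y$ be a spanner of this set. Let $\Omega(\omega)$ be spanned by the left singular vectors of $Y$ with singular value at least $1/(8n\kappa)$. Put $c(\omega)=n-\dim\Omega(\omega)$.
3. **Verify.** Keep $\omega$ if $c(\omega)\le\Delta+1$ and $|\hat K_{p+q}(\omega^p,\nu_1,\dots,\nu_q)|\le\eta_4$ for all $(p,q)$ and all $\nu_1,\dots,\nu_q$ from an orthonormal basis of $\Omega(\omega)$.
4. **Select.** Compute a spanner of $\{\lambda^{c(\omega)}\omega:\omega\text{ kept}\}$. The corresponding unit vectors are the rows of $W$.
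5. **Join.** Connect two rows in $\hat G$ if their estimated dependence is at least $\frac\gamma2(4n\kappa)^{-2\theta}$.

The list may contain arbitrary false candidates. Steps 2–5 need only that it contains the true ones.

## 5 Listing the Candidate Directions

### 5.1 Stacked Cumulant Slices are Sparse in Unknown Bases

Let $F_T(a)$ be the matrix with rows indexed by $u\in[n]$ and columns indexed by tuples $(v_1,\dots,v_{j-2})$, for $3\le j\le r$. Its entries are
$$T_j(a,e_u,e_{v_1},\dots,e_{v_{j-2}}).$$
Define $F_K(\omega)$ in the same way. Both maps are linear, and
$$F_K(\omega)=A\,F_T(A^\top\omega)\,\operatorname{diag}\big(A,A^{\otimes2},\dots,A^{\otimes(r-2)}\big)^\top. \tag{2}$$

**Lemma 1 (Structure of the slices).** Let $h=r^r(\Delta+1)^{2r}$.

1. All matrices $F_T(a)$ are supported on one pattern with at most $h$ positions in each row and each column.
2. $\operatorname{rank}F_K(\omega_u)\le h$ for every $u$.
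3. Under Assumption 1, $\|F_T(a)\|_F\ge\gamma n^{-\theta/2}\|a\|$ for every $a$.

### 5.2 Listing in Two Steps: Guess Measurements, and then Certify Coordinates

**Theorem 4 (Low-rank elements under hidden sparsity).** Let $F:\mathbb R^n\to\mathbb R^{n_1\times n_2}$ be linear, with $F(\omega)=PF_0(\omega)Q$ for unknown invertible $P,Q$. Suppose all $F_0(\omega)$ are supported on one unknown pattern with at most $h$ positions per row and column.

Let $\Lambda\ge2$ bound $n,n_1,n_2,1/\delta,\|P^{\pm1}\|$ and $\|Q^{\pm1}\|$. Suppose also that
$$\Lambda^{-1}\|\omega\|\le\|F(\omega)\|_F\le\Lambda\|\omega\|\quad\text{for all }\omega.$$
Given $F$ to accuracy $(\varepsilon/\Lambda)^{\operatorname{poly}(h)}$, one can compute a list of vectors in time $(\Lambda/\varepsilon)^{\operatorname{poly}(h)}$. With probability at least $1-\delta$, every unit $\omega^*$ with $\operatorname{rank}F(\omega^*)\le h$ lies within $\varepsilon$ of the list.

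The idea is as follows. On a sparse pattern, a low-rank matrix has only boundedly many nonzero entries. It is therefore determined by boundedly many random linear measurements, whose values we can guess on a grid.

The difficulty is to decode these measurements without knowing the bases. For this we use the minors of size $h+1$, whose linear span does not depend on the bases. We show that the minors and the measurement equations generate a bounded power of each $\omega_j-\omega_j^*$, in bounded degree and with polynomially bounded coefficients. A linear program can then locate $\omega_j^*$.

Expressing rank constraints by minors is standard [10]. Our reduction to squarefree monomials is a quantitative version of a classical argument for Stanley–Reisner rings [16].

## 6 Two Further Models

### 6.1 Markov Random Field Sources

Bach and Jordan [3] seek a linear transformation after which the data factorize over a forest. For polynomial potentials, Theorem 3 solves this problem on all bounded-degree graphs.

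**Theorem 5 (Unmixing a Markov random field).** Let $X=AS$, with $A$ as in §3.1, and let $S$ have density proportional to $e^f$. Suppose that:

- $f$ is a polynomial of degree at most $r$, with coefficients bounded by $\kappa$;
- each monomial of $f$ is supported on a clique of $G$;
- $\mathbb E|S_u|^{2r^2}\le1$ for all $u$;
- the derivative tensors $T_j=D^jf(0)$ satisfy Assumption 1.

Then one can compute $\hat A$ and $\hat G$ with $(\Lambda/\varepsilon)^{C}$ time and samples, where $C$ depends only on $\Delta,r,\theta$. With probability at least $1-\delta$, after relabeling, $\hat G=G$ and $\|A^{-1}\hat AM^{-\top}-I\|\le\varepsilon$ for some admissible $M$.

Conversely, $M^{-\top}S$ is Markov with respect to $G$ for every admissible $M$.

### 6.2 Causal Discovery with Bows

Consider a linear structural equation model $X=BX+S$. Its directed graph is the support of $B$, and its bidirected graph is the dependency graph $G$ of the errors $S$. A *bow* is a pair joined in both graphs.

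**Corollary 2 (Recovery of a mixed graph).** Suppose that:

- the directed graph is acyclic, and its coefficients have magnitude at least $\beta$;
- $\|(I-B)^{\pm1}\|\le\kappa$;
- the errors satisfy the source conditions of Theorem 3;
- no closed neighborhood in $G$ contains that of another vertex.

Then, with probability at least $1-\delta$, both graphs can be recovered exactly and $B$ can be recovered to accuracy $\varepsilon$. Time and sample complexity are polynomial in $\Lambda$, $1/\beta$ and $1/\varepsilon$.

Bows are allowed, the directed graph may be dense, and the confounding may be nonlinear. With nested neighborhoods, Theorem 3 still recovers the structural equations up to admissible mixing. We do not claim to find an acyclic representative in that case.

## 7 Conclusion and Discussions

We showed that sparse dependence can replace independence in provable linear unmixing. The candidates are found among the low-rank cumulant slices, and the sources are selected by their dependence codimension.

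Three questions remain. **1)** Our exponents are large, and the algorithm is not meant for practical use. Is a running time of the form $f(\Delta,r,\theta)\,n^{O(1)}$ possible when the other parameters are fixed? **2)** Can the degree bound be relaxed to allow hubs? **3)** In the causal model with nested neighborhoods, can an acyclic representative be found efficiently?

## References

[1] S. Arora, R. Ge, A. Moitra, S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. NeurIPS, 2012.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[3] F. Bach, M. Jordan. Beyond independent components: trees and clusters. *JMLR*, 2003.

[4] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.

[5] O. Baraskar, A. Dewan, C. Saha, P. Sinha. NP-hardness of testing equivalence to sparse polynomials and to constant-support polynomials. ICALP, 2024.

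[6] J. Buss, G. Frandsen, J. Shallit. The computational complexity of some problems of linear algebra. *J. Comput. Syst. Sci.*, 1999.

[7] J.-F. Cardoso. Multidimensional independent component analysis. ICASSP, 1998.

[8] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[9] H. Dai, P. Spirtes, K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. NeurIPS, 2022.

[10] J.-C. Faugère, M. Safey El Din, P.-J. Spaenlehauer. On the complexity of the generalized MinRank problem. *J. Symbolic Comput.*, 2013.

[11] A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS, 1996.

[12] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.

[13] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[14] A. Hyvärinen, P. Hoyer, M. Inki. Topographic independent component analysis. *Neural Computation*, 2001.

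[15] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. FOCS, 2023.

[16] B. Kind, P. Kleinschmidt. Schälbare Cohen-Macauley-Komplexe und ihre Parametrisierung. *Math. Z.*, 1979.

[17] G. Mesters, P. Zwiernik. Non-independent components analysis. *Ann. Statist.*, 2024.

[18] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. NeurIPS, 2023.

[19] A. Ribot, A. Seigal, P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

[20] S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

[21] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.

[22] F. Theis. Towards a general independent subspace analysis. NeurIPS, 2006.

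[23] D. Tramontano, M. Drton, J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

[24] S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.

[25] Y. S. Wang, M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 2023.

[26] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981. For the conditional form, see M. Aizenman, S. Warzel, *Random Operators*, AMS, 2015, Chapter 4.

## Appendix A: Proofs of Main Results

A quantity is *moderate* if it is at most $\Lambda^C$, where $C$ is bounded by a fixed polynomial in $h,r,\theta$. In §A.5, $C$ depends on $h$ alone. Moderate bounds never depend on the tolerances. We write $x\lesssim y$ if $x$ is at most a moderate multiple of $y$.

### A.1 Proof of Proposition 1

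We first note the implication
$$v'\notin N[v],\quad N[u]\subseteq N[v],\quad N[u']\subseteq N[v']\quad\Longrightarrow\quad u'\notin N[u]. \tag{3}$$
Indeed, $u'\in N[u]$ would give $u'\in N[v]$, and hence $v\in N[u']\subseteq N[v']$.

Let $I,J$ be disjoint with no edge between them. By (3), the sets of sources entering $(MS)_I$ and $(MS)_J$ are also disjoint with no edge between them. So these two vectors are independent. ∎

### A.2 Proof of Theorem 1

Put $k=(\Delta+2)^2$, so that $r=k+3$. Fix a set $U$ with $|U|\le\Delta+2$, and let $b$ be supported on $U$. Consider the $k+1$ polynomials
$$P_q(a,b)=T_{q+1}(a,b^q),\qquad 2\le q\le k+2.$$
By locality they depend only on $b_U$ and $a_{N[U]}$, and so does $\operatorname{ov}(a,b)$. These are at most $k$ coordinates. On the cube, each $P_q$ is Lipschitz in the sup norm with constant $L=\kappa rk^r$.

*One pair.* Fix $(a,b)$ with $|a_ub_v|\ge o>0$ for some $u\in N[v]$. View $P_q$ as a linear function of the distinct entries of $T_{q+1}$.

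- The entry $T_{q+1}(e_v^{q+1})$ has coefficient $a_vb_v^q$. If $|a_v|\ge o/(2q)$, its magnitude is at least $o^{q+1}/(2q)$.
- Otherwise $u\ne v$. The entry $T_{q+1}(e_u,e_v^q)$ has coefficient $b_v^{q-1}(a_ub_v+qa_vb_u)$, whose magnitude is at least $o^q/2$.

Hence, given the tensors of all other orders,
$$\Pr(|P_q|\le2t)\le\frac{8rt}{\rho o^r}.$$
The probability that $|P_q|\le2t$ for all $q$ is at most the $(k+1)$-th power of this bound.

*All pairs.* For $t\le1$, the set $\{\operatorname{ov}\ge o\}$ in these coordinates contains a $(t/L)$-net of itself of size at most $(3L/t)^k$. So the probability that some pair in this set has $\max_q|P_q|\le t$ is at most
$$D\,t\,o^{-(\theta-1)},\qquad D=(3L)^k(8r/\rho)^{k+1}.$$
Here we used $\theta-1=r(k+1)$.

Set $\gamma'=\delta/\big(D(n+1)^{\Delta+2}\big)$. Take $o=2^{-i}$ and $t=\gamma'o^\theta$, and sum over $i\ge1$ and over $U$. The total failure probability is at most $\delta$.

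Every positive overlap lies in $[o,2o]$ for one of these values of $o$. Thus Assumption 1 holds with $\gamma=2^{-\theta}\gamma'$. ∎

### A.3 Proof of Theorem 2

Let $a=A^\top\omega$. The vectors $\nu$ for which $A^\top\nu$ vanishes on $N[\operatorname{supp}a]$ form a subspace of codimension $|N[\operatorname{supp}a]|$. By locality, they all have zero dependence with $\omega$. This gives the upper bound.

Conversely, let $\Omega$ be as in Definition 3, with codimension $c\le\Delta+1$. Suppose $|N[\operatorname{supp}a]|>c$, and choose $U\subseteq N[\operatorname{supp}a]$ of size $c+1$. By dimension counting, $A^\top\Omega$ contains a nonzero $b$ supported on $U$.

Then $\operatorname{ov}(a,b)>0$, while $\operatorname{dep}_T(a,b)=0$. After rescaling, this contradicts Assumption 1. ∎

### A.4 Proof of Lemma 1

Consider a connected set of at most $r$ vertices that contains a given vertex. It is the trace of a walk of length $2r$ from that vertex, with pauses allowed. So there are at most $(\Delta+1)^{2r}$ such sets.

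An entry of $F_T(a)$ can be nonzero only if its row and column indices lie together in such a set. Each set supplies at most $r$ rows and at most $r^r$ column tuples. This proves part 1.

A nonzero row of $F_T(e_u)$ must be indexed by a vertex of such a set containing $u$. So there are at most $h$ nonzero rows, and (2) gives part 2.

For part 3, let $\|a\|=1$ and choose $u$ with $|a_u|\ge n^{-1/2}$. Assumption 1 gives $(p,q)$ with
$$\gamma n^{-\theta/2}\le|T_{p+q}(a^p,e_u^q)|\le\|T_{p+q}(a,\cdot,\dots,\cdot)\|_F\le\|F_T(a)\|_F.\qquad∎$$

### A.5 Proof of Theorem 4

Let $\mathcal P$ be the pattern, and let $y(\omega)=J\omega\in\mathbb R^{\mathcal P}$ list the entries of $F_0(\omega)$. The map $J$ is injective, with singular values in $[\Lambda^{-3},\Lambda^3]$. Put $s=2h^3$ and $m=2s$. Below, a *minor* always has size $h+1$.

**Step 1: products of entries are minors.** Say that positions $(i,j),(i',j')\in\mathcal P$ *conflict* if $(i,j')\in\mathcal P$ or $(i',j)\in\mathcal P$. Each position conflicts with at most $2h^2$ positions, including itself.

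By greedy selection, any $s+1$ positions include $h+1$ that are pairwise non-conflicting. Their rows and columns form a diagonal submatrix of $F_0(\omega)$, up to ordering. The product of these $h+1$ entries is therefore a minor of $F_0(\omega)$, up to sign. By Cauchy–Binet, it is a linear combination of the minors of $F(\omega)$ with moderate coefficients.

In particular, if $\operatorname{rank}F(\omega^*)\le h$, then $y(\omega^*)$ has at most $s$ nonzero entries.

**Step 2: random measurements.** The algorithm draws a standard Gaussian $m\times n$ matrix $L$. For the analysis only, draw an independent standard Gaussian $m\times|\mathcal P|$ matrix $L'$, and set
$$\Gamma=LJ^++L'(I-JJ^+).$$
Then $\Gamma J=L$. The rows of $\Gamma$ are independent centered Gaussians with covariance
$$\Sigma=(J^+)^\top J^++(I-JJ^+).$$
The eigenvalues of $\Sigma$ lie in $[\Lambda^{-6},\Lambda^6]$.

For $U\subseteq\mathcal P$ with $1\le|U|\le m$, the column submatrix $\Gamma_U$ has the law of $Z\Sigma_{UU}^{1/2}$, where $Z$ is a standard Gaussian $m\times|U|$ matrix. If $\sigma_{\min}(Z)\le t$, then some column of $Z$ is within $\sqrt m\,t$ of the span of the others. This has probability at most $m^{3/2}t$.

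Take a union bound over the at most $(|\mathcal P|+1)^m$ sets $U$. With probability at least $1-\delta$, every such $\Gamma_U$ has full column rank, and $\|\Gamma_U^+\|$, $\|\Gamma\|$ and $\|L\|$ are moderate. Fix this event.

**Step 3: exact certificates.** Fix any unit $\omega^*$ with $\operatorname{rank}F(\omega^*)\le h$. The *generators* are the following polynomials in $\omega$: the minors of $F(\omega)$, and the $m$ coordinates of $L\omega-L\omega^*$. They all vanish at $\omega^*$.

Let $\|f\|_1$ be the sum of the absolute coefficients of a polynomial. This norm is submultiplicative. Call $f$ *certified* if
$$f=\sum_g\phi_g\,g,\qquad \deg(\phi_gg)\le m+1,\qquad \sum_g\|\phi_g\|_1\text{ is moderate},$$
where $g$ ranges over the generators. Put $z=y(\omega)-y(\omega^*)$. We claim that every monomial of degree $m+1$ in $z$ is certified.

We use downward induction on the size of the support $U$ of the monomial.

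If $|U|=m+1=2s+1$, then at least $s+1$ positions $e\in U$ have $y_e(\omega^*)=0$. At these positions $z_e=y_e(\omega)$. By Step 1, the monomial is a minor of $F_0(\omega)$ times a product of $m-h$ affine forms with moderate coefficients. So it is certified.

If $|U|\le m$, some variable $z_e$ occurs at least twice. From $\Gamma z=L\omega-L\omega^*$ we get
$$z_e=\big(\Gamma_U^+(L\omega-L\omega^*)\big)_e-\sum_{e'\notin U}(\Gamma_U^+\Gamma_{e'})_e\,z_{e'}.$$
Substitute this for one factor $z_e$. The first term gives multiples of generators. Every other term gives a monomial of the same degree with the larger support $U\cup\{e'\}$, which is certified by induction.

The induction has at most $m$ levels, and each multiplies the coefficient bound by a fixed moderate factor. This proves the claim.

Since $\omega-\omega^*=J^+z$, every polynomial $(\omega_j-\omega_j^*)^{m+1}$ is certified. Let $D_1$ be a moderate bound for these certificates. It can be chosen in terms of $\Lambda$ and $h$ alone.

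**Step 4: the algorithm.** Let $\hat F$ approximate $F$ to accuracy $\eta$. Take a grid of mesh $\eta$ on an interval of moderate length that contains $[-1,1]$ and $[-\|L\|,\|L\|]$.

For each $m$-tuple $c$ of grid points, form the approximate generators $\hat g$. These are the minors of $\hat F(\omega)$ and the coordinates of $L\omega-c$. For each $j\in[n]$ and each grid point $t\in[-1,1]$, test whether there are multipliers with
$$\sum_g\|\phi_g\|_1\le D_1,\qquad\Big\|(\omega_j-t)^{m+1}-\sum_g\phi_g\hat g\Big\|_1\le D_2\eta. \tag{4}$$
The multipliers have degree at most $m-h$ for minors and at most $m$ for affine generators. The moderate number $D_2$ is chosen below. Each test is a linear program of moderate size. If every $j$ has a feasible value $t_j$, choose any such values and add $(t_1,\dots,t_n)$ to the list.

Consider the tuple $c$ nearest to $L\omega^*$. For this tuple, $\|\hat g-g\|_1\lesssim\eta$ for all generators. This bound also absorbs the rounding of $L$ and $\hat F$ to finite precision. By Step 3, for a suitable moderate $D_2$, the grid point nearest to $\omega_j^*$ is feasible.

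Conversely, let $t$ be any feasible value for this $c$. Evaluate (4) at $\omega^*$, using $g(\omega^*)=0$ and $|f(\omega^*)|\le\|f\|_1$. We obtain
$$|\omega_j^*-t|^{m+1}\le D_2\eta+D_1\max_g\|\hat g-g\|_1\lesssim\eta.$$
Taking $\eta=(\varepsilon/\Lambda)^{\operatorname{poly}(h)}$ makes each coordinate error at most $\varepsilon/n$. The number of linear programs is at most a moderate multiple of $\eta^{-(m+1)}$. ∎

### A.6 Proof of Theorem 3

Let $\eta_0$ bound $\|\hat K_j-K_j\|_F$. Put $\tau=(\varepsilon/\Lambda)^C$. Then choose $\eta_4,\eta_3,\eta_2,\eta_1,\eta_0$ in this order, each equal to $(x/\Lambda)^C$, where $x$ is the preceding tolerance. A sufficiently large $C=\operatorname{poly}(h,r,\theta)$ makes every comparison below valid. In particular, $\tau\le\lambda^{\Delta+2}$.

The forms $T_j$ and $K_j$ have moderate Lipschitz constants on the unit ball. By (2), Lemma 1 and Theorem 4, Step 1 of the algorithm succeeds with probability at least $1-\delta/2$. Here we discard zero vectors from the list and normalize the others. The rest of the argument is deterministic.

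**Claim 1 (Completeness).** Each $\hat\omega_u$ is kept, and $c(\hat\omega_u)=d_u$.

*Proof.* Let $H_u=\operatorname{span}\{\omega_v:v\notin N[u]\}$, of dimension $k=n-d_u$. For $v\notin N[u]$ we have $\operatorname{dep}_K(\omega_u,\omega_v)=0$. Hence $\operatorname{dep}_{\hat K}(\hat\omega_u,\hat\omega_v)\lesssim\eta_1$, and $\hat\omega_v$ is collected.

Conversely, any collected $\nu\in\mathcal L$ satisfies $\operatorname{dep}_T(A^\top\nu,\alpha_ue_u)\le2\eta_2$. By Assumption 1,
$$|(A^\top\nu)_v|\le\kappa(2\eta_2/\gamma)^{1/\theta}\quad\text{for all }v\in N[u].$$
So $\operatorname{dist}(\nu,H_u)\le\eta_3$. The added vectors $\eta_3e_i$ satisfy the same bound. Thus all singular values of $Y$ after the $k$-th are at most $\sqrt n\,\eta_3$.

If $k\ge1$, the matrix with columns $\hat\omega_v$, $v\notin N[u]$, has least singular value at least $1/\kappa-\sqrt n\,\eta_1\ge1/(2\kappa)$. By the spanner property it equals $Y\Theta$ with $\|\Theta\|\le2n$. Hence $\sigma_k(Y)\ge1/(4n\kappa)$. In all cases, $\dim\Omega(\hat\omega_u)=k$.

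Every unit vector in $\Omega(\hat\omega_u)$ equals $Yx$ for some $\|x\|\le8n\kappa$. It therefore lies within $8n^{3/2}\kappa\eta_3$ of $H_u$. By locality, $K_{p+q}(\omega_u^p,\nu_1,\dots,\nu_q)=0$ when all $\nu_i\in H_u$. So the quantities tested in Step 3 are $\lesssim\eta_3$, and hence at most $\eta_4$. ∎

**Claim 2 (Soundness).** Let $\omega$ be kept, and put $U(\omega)=\{u:|(A^\top\omega)_u|\ge\tau\}$. Then $|N[U(\omega)]|\le c(\omega)$.

*Proof.* Step 3 gives $\operatorname{dep}_K(\omega,\nu)\lesssim\eta_4$ for every unit $\nu\in\Omega(\omega)$.

If the claim fails, choose $c(\omega)+1\le\Delta+2$ vertices of $N[U(\omega)]$. By dimension counting, some unit $\nu\in\Omega(\omega)$ has $A^\top\nu$ supported on these vertices. Some entry of $A^\top\nu$ has magnitude at least $1/(\kappa\sqrt n)$. Assumption 1 then gives
$$\operatorname{dep}_K(\omega,\nu)\ge\gamma\Big(\frac{\tau}{\kappa\sqrt n}\Big)^\theta.$$
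This contradicts the choice of $\eta_4$. ∎

**The selected basis is well conditioned.** The kept vectors span $\mathbb R^n$, because they include all $\hat\omega_u$. Let $\omega^{(i)}$ be the rows of $W$. Put $c_i=c(\omega^{(i)})$ and $V=WA$, so that $|V_{iu}|\le1$.

The spanner property gives
$$\lambda^{d_u}\hat\omega_u=\sum_i\Theta_{ui}\lambda^{c_i}\omega^{(i)},\qquad|\Theta_{ui}|\le2.$$
Define $R_{ui}=\alpha_u^{-1}\Theta_{ui}\lambda^{c_i-d_u}$. Multiplying the last display by $\alpha_u^{-1}\lambda^{-d_u}A^\top$ shows that $\|RV-I\|\le\sqrt n\,\kappa\eta_1$.

Since $\|R\|$ is moderate, $V$ is invertible and $\|V^{-1}-R\|\lesssim\eta_1$. By the choice of $\eta_1$, this error is at most $\kappa\lambda^{\Delta}$. As $c_i-d_u\le\Delta$, we get
$$|(V^{-1})_{ui}|\le3\kappa\lambda^{c_i-d_u}. \tag{5}$$

**Matching rows to sources.** Put $\pi_{iu}=V_{iu}(V^{-1})_{ui}$. Every row and every column of $\pi$ sums to one. Call a pair $(i,u)$ *tight* if $|V_{iu}|\ge\tau$ and $d_u=c_i$.

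By Claim 2, $|V_{iu}|\ge\tau$ implies $d_u\le c_i$. So a pair that is not tight has either $|V_{iu}|<\tau$ or $d_u<c_i$. In both cases (5) gives
$$|\pi_{iu}|\le3\kappa\max\{\tau\lambda^{-\Delta-1},\lambda\}=\frac1{4n^2}. \tag{6}$$

The tight entries in row $i$ of $\pi$ therefore sum to at least $3/4$. By (5), some tight pair $(i,u_i)$ has
$$|V_{iu_i}|\ge\frac1{4n\kappa}. \tag{7}$$
For any tight pair $(i,u)$, we have $N[u]\subseteq N[U(\omega^{(i)})]$ and $|N[u]|=c_i$. Claim 2 then forces
$$N[u]=N[U(\omega^{(i)})]. \tag{8}$$

Group the vertices into classes with equal closed neighborhoods. By (8), all tight partners of a row lie in one class. For a class $\mathcal C$, let $I$ be the set of rows whose tight partners lie in $\mathcal C$. Then
$$|I|-|\mathcal C|=\sum_{i\in I,\,u\notin\mathcal C}\pi_{iu}-\sum_{i\notin I,\,u\in\mathcal C}\pi_{iu}.$$
No pair in these sums is tight. By (6), the right side has magnitude at most $1/4$, so $|I|=|\mathcal C|$.

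We may therefore permute the rows so that $N[U(\omega^{(i)})]=N[i]$ for every $i$.

**The unmixing matrix.** Obtain $M$ from $V$ by zeroing all entries of magnitude below $\tau$. Then $M_{iu}\ne0$ implies $N[u]\subseteq N[i]$.

Moreover $\|M-V\|\le n\tau$, and $\|V^{-1}\|$ is moderate by (5). So $M$ is invertible, and hence admissible. Also $\|M^{-1}V-I\|\lesssim\tau$, which is at most $\varepsilon$ by the choice of $\tau$.

**The graph.** Let $M_i$ be row $i$ of $M$. It has at most $\Delta+1$ nonzero entries, and
$$\big|\operatorname{dep}_{\hat K}(\omega^{(i)},\omega^{(j)})-\operatorname{dep}_T(M_i,M_j)\big|\lesssim\tau.$$

If $j\notin N[i]$, then $\operatorname{ov}(M_i,M_j)=0$ by (3), so $\operatorname{dep}_T(M_i,M_j)=0$.

If $j\in N[i]=N[u_i]$, then $u_i\in N[j]=N[u_j]$. By (7) and Assumption 1,
$$\operatorname{dep}_T(M_i,M_j)\ge\gamma(4n\kappa)^{-2\theta}.$$
The threshold in Step 5 separates the two cases, so $\hat G=G$.

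**Samples.** Under the moment bounds, the cumulants of $S$ up to order $r$ have magnitude at most $r^r$, which we absorb into $\kappa$. The moments of $X$ up to order $2r$ are moderate.

By Chebyshev's inequality and a union bound, a moderate multiple of $t^{-2}$ samples estimates all moments up to order $r$ within $t$, with probability at least $1-\delta/2$. Cumulants are polynomials in these moments, with moderate Lipschitz constants. So $(\Lambda/\varepsilon)^{C_2}$ samples give accuracy $\eta_0$. ∎

### A.7 Proof of Corollary 1

Theorem 1 gives Assumption 1, with $r$ and $\theta$ polynomial in $\Delta$. The exponents in §A.6 are polynomial in $h,r,\theta$. It therefore suffices to run the listing step with $h=\operatorname{poly}(\Delta)$.

In that step, use only the slices of orders three and four. Parts 1 and 2 of Lemma 1 then hold with $h=4^4(\Delta+1)^8$. It remains to replace part 3.

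Consider the symmetric matrix
$$H_{uv}=\sum_xT_4(e_u,e_v,e_x,e_x).$$
The entry $T_4(e_u^4)$ occurs only in $H_{uu}$, with coefficient one. So each diagonal entry of $H$ has conditional density at most $1/\rho$, given the other entries.

For such a matrix, Wegner's estimate [26] states that
$$\Pr(\sigma_{\min}(H)\le t)\le c_0\,nt/\rho,$$
where $c_0$ is an absolute constant. Also $\|Ha\|\le\sqrt n\,\|T_4(a,\cdot,\cdot,\cdot)\|_F$. Hence, with probability at least $1-\delta$,
$$\|F_T(a)\|_F\ge\frac{\rho\delta}{c_0n^{3/2}}\|a\|\quad\text{for all }a.$$
Replacing $\delta$ by $\delta/3$ and taking a union bound completes the proof. ∎

### A.8 Proof of Theorem 5

The density $p$ of $X$ is proportional to $e^g$, where $g(x)=f(A^{-1}x)$ has moderate coefficients. We estimate the nonconstant coefficients of $g$ by score matching [13]. A related analysis for polynomial families appears in [18].

For every monomial $x^\alpha$ with $1\le|\alpha|\le r$, integration by parts gives
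$$\mathbb E\big[\nabla x^\alpha\cdot\nabla g\big]=-\mathbb E\Big[\sum_i\partial_i^2x^\alpha\Big]. \tag{9}$$
All integrations by parts in this proof are valid, because the moment bound makes the integrands and their relevant derivatives integrable. Equation (9) is a linear system for the coefficients of $g$, with matrix $H_{\alpha\beta}=\mathbb E[\nabla x^\alpha\cdot\nabla x^\beta]$. We show that $\|H^{-1}\|$ is moderate.

Let $P=\sum_\beta P_\beta x^\beta$ have degree at most $r-1$. For $|\alpha|\le r-1$, the ratio $\partial^\alpha p/p$ is a polynomial of degree at most $(r-1)^2$ with moderate coefficients. Integration by parts and Cauchy–Schwarz give
$$|\mathbb E\,\partial^\alpha P|=\big|\mathbb E[P\,\partial^\alpha p/p]\big|\lesssim(\mathbb EP^2)^{1/2}.$$
On the other hand,
$$\mathbb E\,\partial^\alpha P=\alpha!\,P_\alpha+\sum_{\beta>\alpha}\frac{\beta!}{(\beta-\alpha)!}\,P_\beta\,\mathbb EX^{\beta-\alpha}.$$
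Downward induction on $|\alpha|$ yields $|P_\alpha|\lesssim(\mathbb EP^2)^{1/2}$ for every $\alpha$.

Apply this to the partial derivatives of $Q=\sum_\alpha q_\alpha x^\alpha$, where $1\le|\alpha|\le r$. We obtain $\|q\|^2\lesssim\mathbb E\|\nabla Q\|^2=q^\top Hq$, so $\|H^{-1}\|$ is moderate. The entries of the system (9) are means of variables with moderate variance. Solving its empirical version therefore estimates $g$ to any inverse-polynomial accuracy from polynomially many samples.

Now put $\tilde A=A^{-\top}/\kappa$. Then $\|\tilde A\|\le1$ and $\|\tilde A^{-1}\|\le\kappa$, and
$$\kappa^{-j}D^jg(0)(\omega_1,\dots,\omega_j)=T_j(\tilde A^\top\omega_1,\dots,\tilde A^\top\omega_j).$$
The $T_j$ are supported on cliques, so they are $G$-local. Their entries have magnitude at most $r!\,\kappa$.

Theorem 3 returns the graph and a matrix $W$ with $\|M^{-1}W\tilde A-I\|\le\varepsilon$. Transposing gives the claim with $\hat A=W^\top/\kappa$.

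For the converse, $M^{-\top}S$ has log-density $f(M^\top s)$, up to a constant. For $v'\notin N[v]$, implication (3) gives
$$\partial_v\partial_{v'}\big[f(M^\top s)\big]=\sum_{u,u'}M_{vu}M_{v'u'}\,(\partial_u\partial_{u'}f)(M^\top s)=0.$$
So this polynomial is again a sum of terms supported on cliques of $G$. ∎

### A.9 Proof of Corollary 2

Apply Theorem 3 to $X/\kappa$, with mixing matrix $(I-B)^{-1}/\kappa$ and with $\kappa^2$ in place of $\kappa$. Only diagonal matrices are admissible. We therefore obtain the normalized rows of $I-B$, up to sign and order, to any inverse-polynomial accuracy. We also obtain the graph $G$ on these rows.

Every nonzero entry of a normalized row has magnitude at least $\min\{1,\beta\}/\kappa$. Thresholding thus recovers the supports exactly.

As in [20], acyclicity implies that exactly one ordering of the rows has a nowhere-zero diagonal. Bipartite matching finds this ordering, which labels both graphs. Dividing each row by its diagonal entry then recovers $I-B$ to accuracy $\varepsilon$. ∎
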